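\documentclass[11pt,a4paper,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\PaSS}{\texttt{ABC-PaSS}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{The worst-case simulation cost of likelihood-free inference with parameter-specific sufficient statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Component-wise likelihood-free algorithms such as \PaSS{} assume that each of $n$ parameters has a sufficient statistic of its own, in the hope that this removes the curse of dimensionality. We determine what this assumption is worth in the worst case, over all algorithms. We consider models whose statistics take finitely many values, with positive joint probabilities and a Lipschitz log-likelihood. We count only simulations, and we average the total variation error over data generated by the model. Let $I$ be an upper quantile of the log ratio of posterior to prior. Without sufficiency, order $e^{I}$ simulations can be necessary. With it, we show that $e^{I/2}$ simulations, times a polynomial factor, are enough to draw from the posterior. This holds for every prior and needs no mixing condition. The exponent $1/2$ cannot be lowered when arbitrary priors are allowed. The curse of dimensionality also persists under a uniform prior: there are models with one scalar sufficient statistic per parameter, with polynomial range and Lipschitz constant, for which every algorithm needs more than $e^{n/200}$ simulations to approximate even one marginal posterior. These models are built from Kakeya-type families of lines.
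\end{abstract}

\renewcommand{\abstractname}{Significance Statement}
\begin{abstract}
When a model can only be simulated, inference becomes expensive as parameters are added. A widely used remedy treats one parameter at a time and looks only at the part of the data that is informative about it. We study the ideal case in which these parts lose no information, for discrete statistics whose probabilities are positive and vary regularly. In the worst case, this structure reduces the required number of simulations to about its square root, and no further. Any guarantee of polynomial cost must therefore rest on an additional property of the model.
\end{abstract}

\newpage
Approximate Bayesian Computation (ABC) replaces evaluations of the likelihood by simulations \cite{beaumont,marjoram}. Simulations are usually its dominant expense. A basic question is therefore how many of them are needed when a model has many parameters.

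Consider a model with parameters $\theta=(\theta_1,\dots,\theta_n)$, a prior $\pi$, and a vector of statistics $T$ with likelihood $p(t|\theta)$. The posterior is
\[
\pi(d\theta|t)=e^{\iota(\theta,t)}\,\pi(d\theta),\qquad
\iota(\theta,t)=\log\frac{p(t|\theta)}{p(t)},\qquad
p(t)=\int p(t|\theta)\,\pi(d\theta).
\]
The quantity $\iota$ measures the information gained from the data. Its mean is the mutual information between $\theta$ and $T$, which commonly grows linearly with $n$. If $\iota$ is concentrated near $I$, importance sampling from the prior needs about $e^{I}$ draws, even when the likelihood can be evaluated \cite{chatterjee}.

Kousathanas \textit{et al.} \cite{kousathanas} proposed a way around such exponential costs. They call a statistic $T_i$ \emph{sufficient for $\theta_i$} if the conditional distribution of all statistics given $T_i$ does not depend on $\theta_i$. Their algorithm \PaSS{} updates one parameter at a time and compares only the corresponding $T_i$ with its observed value. They proved that with zero tolerance the joint posterior is stationary, and reported accuracy that did not deteriorate with dimension in linear models. Since a single statistic is easy to match, it is natural to expect that parameter-specific sufficiency allows inference with polynomially many simulations, by this algorithm or by a better one.

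Three lines of work bear on this expectation. The first develops Gibbs versions of ABC \cite{clarte,rodrigues}. Convergence is proved in \cite{clarte} under additional contraction conditions on the conditional distributions. The second bounds the error of learned component-wise updates in a chain started from the posterior \cite{stevenson}. The third proves lower bounds, for samplers that query a density \cite{chewi1,chewi2} or for rules trained on a fixed set of simulations \cite{liu}. These lower bounds do not address parameter-specific sufficiency. Examples of slowly mixing chains do not settle the question either. A Gaussian linear model with a discrete prior may have a very rugged posterior, yet its coefficients can be learned by regression, after which no further simulation is needed.

Here we answer the question for discrete statistics with positive probabilities and a Lipschitz log-likelihood. We first describe all such models that have parameter-specific sufficient statistics (Theorem~\ref{thm-form}). We then give an algorithm that needs $e^{I/2}$ simulations up to a polynomial factor (Theorem~\ref{thm-upper}). Finally, we show that the cost can be exponential in $n$ under a uniform prior (Theorem~\ref{thm-curse}), and that the exponent $1/2$ is optimal over all priors (Theorem~\ref{thm-sharp}).

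\section*{Models with parameter-specific sufficient statistics}
Let $\theta\in[0,1]^n$ and $T=(T_1,\dots,T_n)$, where each $T_i$ takes values in a known set of at most $q$ elements. Each $T_i$ can thus be coded as one integer. We call the model \emph{regular} if $p(t|\theta)>0$ for every combination $t$ of these values and, for some $\Lambda\ge1$,
\[
|\log p(t|\theta)-\log p(t|\theta')|\le\Lambda\|\theta-\theta'\|_1
\qquad\text{for all }t,\theta,\theta'.
\]
We call it a \emph{PaSS model} if it is regular and each $T_i$ is sufficient for $\theta_i$, that is, if $p(t|\theta)/\P(T_i=t_i|\theta)$ does not depend on $\theta_i$. The distribution of $T_i$ may depend on all parameters, and the statistics may be strongly dependent.

\begin{thm}\label{thm-form}
A regular model is a PaSS model if and only if
\begin{equation}\label{form}
p(t|\theta)=h(t)\exp\big(a(t,\theta)-A(\theta)\big),\qquad
a(t,\theta)=\sum_{i=1}^n a_i(t_i,\theta_i),
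\end{equation}
for some functions $h$, $a_i$ and $A$. One can take $h(t)=p(t|0)$ and $A(0)=0$, with each $a_i(t_i,\cdot)$ a $2\Lambda$-Lipschitz function that vanishes at $0$.
\end{thm}

This is a factorization of Hammersley--Clifford type \cite{besag}. All four theorems are proved in the Appendix. The function $a$ is simple, since it consists of at most $nq$ functions of one variable. The function $h$ is unrestricted, so the normalizing term $A$ can be very complicated. Inference in a PaSS model is thus a doubly intractable problem \cite{murray}, in which $a$ is unknown as well.

An \emph{algorithm} knows the prior, the ranges of the statistics and $\Lambda$. It receives the observed statistics, runs the simulator at adaptively chosen points of $[0,1]^n$, and returns a value $\hat\theta$. Its other computations are not restricted. Its \emph{error} is
\[
\sum_t p(t)\,\big\|\P(\hat\theta\in\cdot\,|\,T=t)-\pi(\cdot\,|t)\big\|_{TV},
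\]
where total variation distances lie in $[0,1]$. Equivalently, the error is the distance between the laws of $(\hat\theta,T)$ and $(\theta,T)$ when $\theta\sim\pi$ and $T\sim p(\cdot|\theta)$.

\section*{Inference with a square root of the simulations}
The idea is to let simulated data sets compete with the observed one. By (\ref{form}), the likelihoods of all data sets share the same unknown factor $e^{-A(\theta)}$. Once each has been normalized at one point, they can be compared at every $\theta$ without further simulation. The observed data set is exchangeable with $Q$ simulated ones, so it wins the comparison on a region of prior mass about $1/Q$. If that region contains the true parameter, about $e^{I}/Q$ draws from it suffice. The two costs balance at $Q=e^{I/2}$.

Since $a$ is unknown, we work with a finite set $\cK$ of candidates $\kappa(t,\theta)$, one of which is close to $a$. A \emph{probe} $\omega$ of a value $\theta=\theta_\omega$ consists of $\theta$ and independent simulations $t^r\sim p(\cdot\,|\,r\theta/R)$ for $r=0,\dots,R$. We write $t_\omega=t^R$ and
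\begin{align*}
A_\kappa(\omega)&=\sum_{r=0}^{R-1}\Big[\kappa\big(t^r,\tfrac{r+1}{R}\theta_\omega\big)-\kappa\big(t^r,\tfrac rR\theta_\omega\big)\Big],\\
\ell_\kappa(t,\omega)&=\kappa(t,\theta_\omega)-A_\kappa(\omega),\qquad
\sigma_{\kappa,\omega}(\theta)=\kappa(t_\omega,\theta)-\ell_\kappa(t_\omega,\omega).
\end{align*}
For $\kappa=a$, the first quantity is a path sampling estimate \cite{gelman} of $A(\theta_\omega)$, and the second estimates $\log(p(t|\theta_\omega)/h(t))$. The third is the score with which $t_\omega$ competes at $\theta$. The set $\cK$ and the constants $Q,Q',\rho,L,M,R,V$ are specified in Materials and methods. The algorithm is:

\begin{enumerate}
\item Draw $Q$ \emph{reference} values and $Q'$ \emph{test} values from the prior, and probe them all.
\item For each $\kappa\in\cK$, \emph{keep} a reference probe $\omega$ if $\ell_\kappa(t_\omega,\omega)>\ell_\kappa(t_\omega,\omega')$ for every test probe $\omega'$. Let $U_\kappa(\theta)$ be the maximum of $\sigma_{\kappa,\omega}(\theta)$ over the kept probes, or $0$ if there are none.
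\item Put $D_\kappa(t,\theta)=\kappa(t,\theta)-U_\kappa(\theta)$, and define the region of prior mass at most $\rho$ on which it is largest:
\[
S_\kappa(t)=\big\{\theta:\ \pi\{\theta':D_\kappa(t,\theta')\ge D_\kappa(t,\theta)\}\le\rho\big\}.
\]
\item Simulate $V$ pairs $(\theta,t)$ from the prior and the model. Choose $\kappa_1,\dots,\kappa_L$ in turn, each maximizing the number of pairs not yet covered for which $\theta\in S_{\kappa_l}(t)$. Let $S(t)=\bigcup_lS_{\kappa_l}(t)$, and define a proposal by its density with respect to the prior,
\[
g_t(\theta)=\frac{1+Q\,\mathbf 1\{\theta\in S(t)\}}{1+Q\,\pi(S(t))}.
\]
\item A \emph{list} $X=(t,\omega_1,\dots,\omega_M)$ has normalized weights $P_\kappa(k|X)\propto e^{\ell_\kappa(t,\omega_k)}/g_t(\theta_{\omega_k})$. Select $\hat\kappa\in\cK$ from $V$ training lists (see Materials and methods).
\item Given the observed $t$, draw $M$ values from the proposal and probe them to form a list $X$. Return the $k$-th value with probability $P_{\hat\kappa}(k|X)$.
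\end{enumerate}

\begin{thm}\label{thm-upper}
Let $0<\eps<1/20$ and $I\ge0$ be given. For every PaSS model and every prior with $\P(\iota(\theta,T)>I)\le\eps$, the algorithm has error at most $20\eps$. It uses at most
\[
(nq\Lambda/\eps)^{C}\,e^{I/2}
\]
simulations, where $C$ is an absolute constant.
\end{thm}

Nothing is assumed about the shape of the posterior, and no starting value is needed. Since $\E e^{\iota}\le\E[1/p(T)]\le q^n$, one can always take $e^I=q^n/\eps$. Every PaSS model can therefore be handled with about $q^{n/2}$ simulations.

Several ingredients are borrowed. The envelope $U_\kappa$ resembles that of adaptive rejection sampling \cite{gilks}, and its analysis uses exchangeability as in conformal prediction \cite{vovk}. The proposal is a defensive mixture \cite{hesterberg}. Step 5 applies minimum distance selection \cite{devroye} to lists of the kind used in contrastive learning \cite{durkan}.

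\subsection*{Toy model 1: A hidden permutation}
The saving is impossible for general regular models. Let the prior be uniform on the vertices $\{0,1\}^n$, let $\Pi$ be a uniformly random permutation of them, and let
\[
p(t|\theta)\propto\exp\big(3n\max\{0,\,1-2\|\theta-\Pi^{-1}(t)\|_1\}\big),\qquad t\in\{0,1\}^n.
\]
This model is regular with $q=2$ and $\Lambda=12n$, and $\iota\le I=n\log2$. At a vertex $v$ it returns $\Pi(v)$ with probability $1-o(1)$, so the posterior concentrates on $\Pi^{-1}(T)$. At most one vertex is at distance less than $1/2$ from any $\theta$. Each simulation can therefore be generated from one evaluation of $\Pi$. With $N$ evaluations, the preimage is found with probability at most $(N+1)/2^n$. Hence an algorithm with $o(e^{I})$ simulations has error $1-o(1)$ for some $\Pi$.

\section*{Limits of inference in high-dimensional models}
One might hope to repeat the competition inside $S(t)$ and so reach a polynomial cost. The next two theorems exclude this, together with every other strategy. Both hold even if the algorithm is told the functions $a_i$.

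\begin{thm}\label{thm-curse}
There is an absolute constant $C$ such that, for infinitely many $n$, there is a finite family of PaSS models with $q,\Lambda\le n^C$ and the following property. Under the uniform prior on $[0,1]^n$, every algorithm that uses at most $e^{n/200}$ simulations has error $1-o(1)$ on some member of the family. This remains true if the error is measured only on the marginal posterior of $\theta_1$.
\end{thm}

\begin{thm}\label{thm-sharp}
There is an absolute constant $C$ with the following property. Fix an integer $r\ge2$. For every sufficiently large prime $m$ there are a prior and a finite family of PaSS models with $n,q,\Lambda\le m^C$ such that, as $m\to\infty$,
\begin{enumerate}
\item[(i)] every member satisfies $\P(\iota>I)=o(1)$ for $I=(2r+2)\log m$;
\item[(ii)] every algorithm that uses at most $m^{r-1}$ simulations has error $1-o(1)$ on some member.
\end{enumerate}
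Consequently, for no $\gamma<1/2$ can any algorithm achieve the guarantee of Theorem~\ref{thm-upper} with $e^{\gamma I}$ in place of $e^{I/2}$, whatever the polynomial factor.
\end{thm}

\subsection*{Toy model 2: Lines over a finite field}
In the model behind Theorem~\ref{thm-curse}, the parameter is a point and the data are a line through it, taken from a secret collection. Incidence can be checked one coordinate at a time, which gives the form (\ref{form}). At all the other points of the observed line, the simulator merely echoes its input. The algorithm must then search an exponentially long line for one exceptional point.

The difficulty is that the data must be typical. Almost every point of the space has to be the exceptional point of its own line, so the remaining points of all these lines must fit into a small set. This is a compression of the kind found in Kakeya and Nikodym sets. We obtain it from the quadratic residue construction of small Kakeya sets \cite{mockenhaupt,saraf}, in a polynomial version of the form given by Green and Ruzsa \cite[Section~5]{green}. A second difficulty is that simulations near the observed line could reveal the small set, and with it the exceptional point. A secret rescaling of the coordinates prevents this. A planar Kakeya construction was used for a different sampling lower bound in \cite{chewi2}.

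\subsection*{Toy model 3: Sums of table entries}
For Theorem~\ref{thm-sharp} the compression must be nearly perfect. The data are now a curve with $K$ points, in a space with little more than $K^2$ points. The search takes about $K$ simulations, while the data carry about $2\log K$ units of information. The curves are sums of table entries selected by a Nisan--Wigderson design \cite{nisan}. In this model the parameters are dependent under the prior.

\section*{Conclusion}
For regular models with discrete statistics, parameter-specific sufficiency lowers the worst-case number of simulations to $e^{I/2}$, up to polynomial factors, and this exponent is optimal. It does not remove the curse of dimensionality, even with a uniform prior, exactly sufficient scalar statistics and a correctly specified model. This is compatible with the stationarity theorem of \cite{kousathanas} and with the good performance reported there. It shows that such performance depends on further structure, such as the linearity of the model.

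The results have limits. They concern simulations only, and our algorithm searches an exponentially large set $\cK$. The hard models are designed as counterexamples, and we do not claim that they have short simulation programs. Theorems~\ref{thm-form} and~\ref{thm-upper} use positivity, which excludes, for instance, two parameters sharing the same statistic. We do not know the optimal exponent when the prior is required to make the parameters independent.

\newpage
\section*{Materials and methods}

\subsection*{Implementation}
Regularity gives $\iota\le\Lambda n$, so we may assume $I\le\Lambda n$. Set
\begin{gather*}
Q=\lceil e^{I/2}\rceil,\qquad Q'=\lceil Q/\eps\rceil,\qquad \rho=\frac1{\eps Q},\qquad L=\lceil1/\eps\rceil,\qquad
w_0=\Big(1+\frac L\eps\Big)\frac{2Q'}{\eps},\\
M=\lceil w_0/\eps^2\rceil,\qquad \xi=\frac{\eps}{M+Q'+1},\qquad
R=\big\lceil32\Lambda^2n^2\eps^{-2}\log(2/\xi)\big\rceil.
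\end{gather*}
Take a net of radius $\eps/(2n(2R+1))$, in the supremum norm, for the $2\Lambda$-Lipschitz functions on $[0,1]$ that vanish at $0$. Piecewise linear functions give such a net of log-cardinality $O(n\Lambda R/\eps)$. Let $\cK$ consist of all sums $\sum_i\kappa_i(t_i,\theta_i)$ with every $\kappa_i(t_i,\cdot)$ in the net. Then $\log|\cK|=O(n^2q\Lambda R/\eps)$. Finally, let $V=\lceil2(L+1)\eps^{-2}\log(2|\cK|)\rceil$.

To generate a training list, simulate a new pair $(\theta,t)$. Place $\theta$ at a uniformly random position among $M-1$ independent draws from the proposal for $t$, and probe all $M$ values afresh. Let $X_1,\dots,X_V$ be independent training lists and $k_1,\dots,k_V$ the positions of their true values. With $E_{\kappa'\kappa''}(X)=\{k:P_{\kappa'}(k|X)>P_{\kappa''}(k|X)\}$, step 5 chooses $\hat\kappa$ to minimize
\[
\Delta(\kappa)=\max_{\kappa',\kappa''\in\cK}\bigg|\frac1V\sum_{v=1}^V\Big(P_\kappa\big(E_{\kappa'\kappa''}(X_v)\,|\,X_v\big)-\mathbf 1\{k_v\in E_{\kappa'\kappa''}(X_v)\}\Big)\bigg|.
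\]

\subsection*{A search game}
Let $J$ and $Y$ be finite sets with $|J|=K$, and let $\mu$ be a distribution on $Y$. Let $\cF$ be a finite set of \emph{curves}. A curve $f$ has a value $f(j)\in Y$ for every $j\in J$, and \emph{passes through} the points $(j,f(j))$. A \emph{bundle of type $i$} is a set of curves with distinct values at $i$. It passes through a point if one of its curves does.

The game draws independent random bundles $\cB_i$, one of each type $i\in J$. A point $(j,y)$ is \emph{visible} if $\cB_j$ passes through it and no other bundle does. A query at a visible point returns the curve of $\cB_j$ through it. Any other query returns ``hidden''. Independently of the bundles and of each other, draw $i^*$ uniformly from $J$ and $y^*$ from $\mu$. The player receives the curve $f^*\in\cB_{i^*}$ through $(i^*,y^*)$, or a dummy symbol if there is none.

We call the game \emph{$(\eta,\beta)$-spread} if the following hold for every $i\in J$.
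\begin{enumerate}
\item[(a)] For $j\ne i$ and $y\in Y$, the bundle $\cB_i$ passes through $(j,y)$ with probability at most $\beta$.
\item[(b)] Given $i^*=i$, the law of $(\cB_i,f^*)$ is within total variation distance $\eta$ of a law $\P_i$ under which $f^*\in\cB_i$, the curve $f^*$ is uniform on $\cF$, and
\[
\P_i\big(\cB_i\text{ passes through }(j,y)\,\big|\,f^*\big)\le\beta
\qquad\text{for all }j\ne i,\ y\ne f^*(j).
\]
\end{enumerate}

\subsection*{Toy models: Lines}
Let $m$ be a large prime, $k=\lfloor m/(100\log m)\rfloor$ and $d=\lfloor m/4\rfloor$. Let $Y$ be the ring of all functions $\F_m\to\F_m$ with pointwise operations, and let $\mu$ be uniform. Write $Y_s\subset Y$ for the polynomials of degree less than $s$. Take $J=Y_k$, so that $K=m^k$. The curves are the pairs $f=(f_0,f_1)\in Y^2$, with $f(j)=f_0+jf_1$.

Fix a set $Z\subset\F_m$ of size $d$. For $u\in Y_d$, let $\tilde u\in Y_d$ be the polynomial that agrees with $u^2$ on $Z$. Fix one representative $e$ of each of the $m^{m-d}$ cosets of $Y_d$ in $Y$. To generate $\cB_i$, draw independently a uniform nowhere vanishing $\lambda\in Y$ and a uniform $b_e\in Y$ for each representative $e$. The bundle consists of the lines
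\begin{equation}\label{lines}
j\longmapsto\lambda\cdot\big(e+u+(j-i)(b_e+\tilde u)\big)
\end{equation}
for all $e$ and all $u\in Y_d$. Their values at $i$ cover $Y$ exactly once.

\subsection*{Toy models: Tables}
Fix $r\ge2$, put $d=r(r+2)$, and let $m>d$ be prime. Let $J$ be the set of polynomials over $\F_m$ of degree less than $r$, so that $K=m^r$. A curve consists of $d$ tables $f_l:\F_m\to\{1,\dots,m\}^{r+1}$. Its values are the integer vectors
\[
f(j)=\sum_{l=1}^df_l(j(l))\ \in\ Y=\{1,\dots,dm\}^{r+1}.
\]
Let $\mu$ be the law of a sum of $d$ independent uniform elements of $\{1,\dots,m\}^{r+1}$.

To generate $\cB_i$, draw all entries $f_l(\alpha)$ with $\alpha\ne i(l)$ independently and uniformly. For each of the $d$ remaining entries $f_l(i(l))$, draw $s=\lceil m^{1/r}\rceil$ independent uniform options. Each of the $s^d$ \emph{selections} of one option per entry gives a curve. For every value at $i$ that occurs, retain the curve of one uniformly chosen selection with that value.

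\section*{Appendix}

\noindent{\bf Proof for Theorem \ref{thm-form}.}
Under (\ref{form}), the terms involving $\theta_i$ cancel in $p(t|\theta)/\P(T_i=t_i|\theta)$, so $T_i$ is sufficient. Conversely, sufficiency gives for every $i$ a decomposition
\[
\log p(t|\theta)=u_i(t_i,\theta)+v_i(t,\theta_{-i}),
\]
where $\theta_{-i}$ omits the $i$-th component. Fix an outcome $t^\circ$, and let $t^{(j)}$ be $t$ with $t_j$ replaced by $t_j^\circ$. Put $F_j(t,\theta)=\log p(t|\theta)-\log p(t^{(j)}|\theta)$. For $i\ne j$ the terms $u_i$ cancel, so $F_j$ does not depend on $\theta_i$. We may therefore evaluate $F_j(t,\theta)-F_j(t,0)$ with $\theta_{-j}=0$. Now the terms $v_j$ cancel, and the difference is a function $a_j(t_j,\theta_j)$. It is $2\Lambda$-Lipschitz and vanishes at $\theta_j=0$. Changing $t$ into $t^\circ$ one coordinate at a time gives
\[
\log\frac{p(t|\theta)}{p(t^\circ|\theta)}-\log\frac{p(t|0)}{p(t^\circ|0)}=\sum_ja_j(t_j,\theta_j).
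\]
This is (\ref{form}) with $h=p(\cdot|0)$ and $A(\theta)=\log p(t^\circ|0)-\log p(t^\circ|\theta)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof for Theorem \ref{thm-upper}.}
The algorithm uses $(R+1)(Q+Q'+(V+1)M)+2V$ simulations. Here $M=O(Q/\eps^6)$, and $R$ and $V$ are polynomial in $nq\Lambda/\eps$. This gives the stated cost.

By Theorem~\ref{thm-form}, some $\kappa^*\in\cK$ satisfies $\|\kappa^*-a\|_\infty\le\eps/(2(2R+1))$. We also use a standard consequence of Hoeffding's lemma. Given $N$ averages, each of $V$ independent variables in $[-1,1]$, their largest deviation from their means has expectation at most $\sqrt{2\log(2N)/V}$. For $N\le|\cK|^{L+1}$ this is at most $\eps$.

\medskip
\emph{Accuracy of probes.} Call a probe $\omega$ \emph{accurate} if
\[
\big|\ell_{\kappa^*}(t,\omega)-\log\big(p(t|\theta_\omega)/h(t)\big)\big|\le\eps\qquad\text{for all }t.
\]
For a probe of any fixed $\theta$, equation (\ref{form}) gives
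\[
A_a(\omega)-A(\theta)=\sum_{r=0}^{R-1}Z_r,\qquad Z_r=\log\frac{p(t^r\,|\,(r+1)\theta/R)}{p(t^r\,|\,r\theta/R)}.
\]
The $Z_r$ are independent, $|Z_r|\le\Lambda n/R$ and $\E e^{Z_r}=1$. Jensen's inequality and Hoeffding's lemma give $-(\Lambda n/R)^2/2\le\E Z_r\le0$. The mean of the sum thus has absolute value at most $\eps/4$. By Hoeffding's inequality, the sum is within $\eps/4$ of its mean except with probability $2\exp(-\eps^2R/(32\Lambda^2n^2))\le\xi$. Replacing $a$ by $\kappa^*$ changes $\ell$ by at most $\eps/2$. Every probe is therefore accurate with probability at least $1-\xi$.

\medskip
\emph{The competition.} For the analysis, write a fresh pair $(\theta,T)$ as $(\theta_{\omega_0},t_{\omega_0})$, where $\omega_0$ is a probe of a draw from the prior. Let $\omega_1,\dots,\omega_Q$ be the reference probes. Take $\kappa=\kappa^*$ and write $\sigma_j=\sigma_{\kappa,\omega_j}$. Say that $\omega_j$ \emph{reaches} a probe $\omega$ if
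\[
\sigma_j(\theta_\omega)\ge A_\kappa(\omega),\qquad\text{equivalently}\qquad
\ell_\kappa(t_{\omega_j},\omega)\ge\ell_\kappa(t_{\omega_j},\omega_j).
\]
A reference is kept exactly when it reaches no test probe. Apply the same definition to $\omega_0$. Put $I_0=\log(2Q'/\eps)$. We bound three probabilities.

First, suppose that $\omega_0$ and all test probes are accurate, which fails with probability at most $\eps$. If $\omega_0$ is not kept, some test value $\theta'$ satisfies $p(T|\theta')\ge e^{-2\eps}p(T|\theta)$. Given $(\theta,T)$, Markov's inequality bounds the probability of the latter event by $Q'e^{2\eps-\iota(\theta,T)}$. Hence
\begin{equation}\label{e1}
\P(\iota(\theta,T)>I_0\text{ and }\omega_0\text{ is not kept})\le2\eps.
\end{equation}

Second, if a kept reference reaches $\omega_0$, then $\omega_0$ is the only probe it reaches among $\omega_0$ and the $Q'$ test probes. Given the reference, these probes are exchangeable. Hence
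\begin{equation}\label{e2}
\P(\text{some kept reference reaches }\omega_0)\le Q/(Q'+1)\le\eps.
\end{equation}

Third, for $0\le j\le Q$ let $\Gamma_j$ be empty if $\omega_j$ is not kept. Otherwise let $\Gamma_j$ be the set on which $\sigma_j>\sigma_l$ for all kept $\omega_l$ with $0\le l\le Q$ and $l\ne j$. These sets are disjoint and exchangeable, so $\E\pi(\Gamma_0)\le1/(Q+1)$. Hence
\begin{equation}\label{e3}
\P(\pi(\Gamma_0)>\rho)\le\eps.
\end{equation}

Now suppose that $\omega_0$ is kept and that no kept reference reaches it. We claim that
\[
\{\theta':D_\kappa(T,\theta')\ge D_\kappa(T,\theta)\}\subset\Gamma_0.
\]
If no reference is kept, $\Gamma_0$ is the whole cube. Otherwise $\sigma_0(\theta)=A_\kappa(\omega_0)>U_\kappa(\theta)$. The function $D_\kappa(T,\cdot)$ differs from $\sigma_0-U_\kappa$ by a constant. Every $\theta'$ on the left therefore has $\sigma_0(\theta')>U_\kappa(\theta')$, which proves the claim. Together with (\ref{e1})--(\ref{e3}), it yields
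\begin{equation}\label{e4}
\P\big(\iota(\theta,T)>I_0\text{ and }\theta\notin S_{\kappa^*}(T)\big)\le4\eps.
\end{equation}

\medskip
\emph{The proposal.} Consider the pairs of step 4 with $\theta\in S_{\kappa^*}(t)\setminus S(t)$. Each of the $L$ greedy choices newly covered at least as many pairs, so these make up a fraction of at most $1/L\le\eps$. Condition on step 1 and apply the deviation bound to the events $\{\theta\in S_\kappa(t)\setminus\bigcup_lS_{\kappa_l}(t)\}$, indexed by $\cK^{L+1}$. For a fresh pair we obtain $\P(\theta\in S_{\kappa^*}(T)\setminus S(T))\le2\eps$.

Let $w(\theta,t)=e^{\iota(\theta,t)}/g_t(\theta)$ be the density of the posterior with respect to the proposal. The denominator of $g_t$ is at most $1+QL\rho=1+L/\eps$. Thus $w\le w_0$ if $\iota\le I_0$. The same holds if $\iota\le I$ and $\theta\in S(t)$, because $e^I/Q\le Q$. By (\ref{e4}) and the assumption on $I$,
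\begin{equation}\label{e5}
\P(w(\theta,T)>w_0)\le7\eps.
\end{equation}

\medskip
\emph{Resampling.} Condition on steps 1--4. The law of a training list has density $\bar w=M^{-1}\sum_kw(\theta_{\omega_k},t)$ with respect to the law of the list in step 6. The distance between the two laws is $\E(1-\bar w)_+$, computed under the latter. Replacing $w$ by $w\mathbf 1\{w\le w_0\}$ can only increase this expectation. Given $t$, the truncated weight has mean $1-\pi(w>w_0\,|\,t)$ and variance at most $w_0$. By (\ref{e5}), the distance averaged over steps 1--4 is at most
\begin{equation}\label{e6}
7\eps+\sqrt{w_0/M}\le8\eps.
\end{equation}

In a training list, the position of the true value has conditional law
\[
P(k|X)\propto p(t|\theta_{\omega_k})/g_t(\theta_{\omega_k}).
\]
A value resampled with these weights, together with $t$, has exactly the law of $(\theta,T)$. For two weight rules, let $\operatorname{dist}$ denote their total variation distance averaged over a fresh training list. If all $M$ probes are accurate, then $P_{\kappa^*}(k|X)\ge e^{-2\eps}P(k|X)$ for all $k$. Hence $\operatorname{dist}(P_{\kappa^*},P)\le2\eps+M\xi\le3\eps$.

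Let $\zeta$ be the largest deviation from its mean among the $|\cK|^3$ averages that occur in $\Delta$. Then $\E\zeta\le\eps$ and $\Delta(\hat\kappa)\le\Delta(\kappa^*)\le3\eps+\zeta$. The distance between $P_{\hat\kappa}$ and $P_{\kappa^*}$ is attained on $E=E_{\hat\kappa\kappa^*}(X)$. Taking expectations over a fresh training list,
\begin{align*}
\operatorname{dist}(P_{\hat\kappa},P_{\kappa^*})
&=\E_X\big[P_{\hat\kappa}(E|X)-P(E|X)\big]+\E_X\big[P(E|X)-P_{\kappa^*}(E|X)\big]\\
&\le\Delta(\hat\kappa)+\zeta+3\eps\le6\eps+2\zeta.
\end{align*}
It follows that $\E\operatorname{dist}(P_{\hat\kappa},P)\le11\eps$. Adding (\ref{e6}) and using the convexity of total variation bounds the error by $19\eps$. \hfill$\Box$

\bigskip
The lower bounds use two lemmas. The first analyzes the search game.

\begin{lem}\label{lem-game}
In an $(\eta,\beta)$-spread game, $(i^*,y^*)$ is visible with probability at least $1-\eta-K\beta$. If the player makes at most $N$ queries, the joint law of $i^*$ and the player's output is within distance $\eta+N(2/K+\beta)$ of a law under which they are independent and $i^*$ is uniform.
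\end{lem}

\noindent{\bf Proof.}
By (b), the curve $f^*$ exists with probability at least $1-\eta$. By (a), another bundle passes through $(i^*,y^*)$ with probability at most $K\beta$. This proves the first claim.

For the second, replace the law of $(\cB_{i^*},f^*)$ by $\P_{i^*}$, at a cost of $\eta$. The resulting game can be generated as follows. Draw $i^*$, a uniform curve $f^*$ and bundles $(\cB_i)_{i\in J}$, all independently. Then replace $\cB_{i^*}$ by a bundle $\cB'$ drawn from $\P_{i^*}(\cdot\,|f^*)$.

Consider a comparison run of the player, with the same internal randomness. Queries on $f^*$ are answered ``hidden'', and all others are answered from the bundles before the replacement. This run and these bundles are independent of $i^*$. Let $(j,y)$ be one of its queries. If $j\ne i^*$ and $y=f^*(j)$, the true answer is also ``hidden'', because $f^*\in\cB'$. The two answers can therefore differ only if
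\begin{itemize}
\item $j=i^*$; or
\item before the replacement, $\cB_{i^*}$ was the only bundle of type other than $j$ passing through $(j,y)$; or
\item $j\ne i^*$, $y\ne f^*(j)$, and $\cB'$ passes through $(j,y)$.
\end{itemize}
The first two events each have probability at most $1/K$. The third has probability at most $\beta$, since $\cB'$ is independent of the comparison run given $(i^*,f^*)$. The two runs thus agree except with probability $N(2/K+\beta)$. \hfill$\Box$

\bigskip
The second lemma turns a discrete rule into a PaSS model. Let $\Theta_l$ and $\cA_l$ be finite sets for $l=1,\dots,n$, and let $\cT\subset\prod_l\cA_l$. Consider a \emph{cost}
\begin{equation}\label{cost}
c(t,v)=\sum_lc_l(t_l,v_l)+c'(t)+c''(v),\qquad t\in\cT,\quad v\in\textstyle\prod_l\Theta_l.
\end{equation}
Let $B\ge2$ be an upper bound for $n$, for all $|\Theta_l|$ and $|\cA_l|$, and for $\sum_l\max|c_l|+\max|c'|$. Divide the $l$-th copy of $[0,1]$ into equal intervals indexed by $\Theta_l$. This gives each $\theta$ a \emph{label} $v\in\prod_l\Theta_l$. Let $\delta_l$ be the distance from $\theta_l$ to the nearest endpoint of its interval. Call $\theta$ \emph{central} if $\delta_l\ge2B^{-3}$ for all $l$. Central points have Lebesgue measure at least $1-4/B$, and include the midpoints of all cells.

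\begin{lem}\label{lem-embed}
Let $\cC\subset\cT$ and $G\subset\prod_l\Theta_l$. Suppose that for each $v\in G$ exactly one element $t(v)\in\cC$ has cost $0$, and all others have cost at least $1$. Define the answer at $v$ to be $t(v)$ if $v\in G$, and ``hidden'' otherwise. Then there is a PaSS model with $q,\Lambda\le B^{O(1)}$, whose functions $a_l$ do not depend on $(\cC,G)$, such that:
\begin{enumerate}
\item[(i)] if $\theta$ is central with label $v\in G$, then $p(t(v)|\theta)\ge1-B^{-2n}$;
\item[(ii)] for every $\theta$, a draw within distance $B^{-2n}$ of $p(\cdot|\theta)$ can be generated from $\theta$ and the answer at its label, with no other knowledge of $(\cC,G)$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.}
Let $T_l$ range over the disjoint union of $\cA_l$, $\Theta_l$ and one extra symbol $\bot$. Put $\psi_l=\min\{1,B^3\delta_l\}$ and $\chi_l=\min\{1,(2-B^3\delta_l)_+\}$. With $v$ the label of $\theta$, define
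\[
\phi_l(u,\theta_l)=
\begin{cases}
-\psi_l\,c_l(u,v_l),&u\in\cA_l,\\
-4B\psi_l\,\mathbf 1\{u\ne v_l\},&u\in\Theta_l,\\
6B\chi_l,&u=\bot,
\end{cases}
\qquad
\phi_0(t)=
\begin{cases}
-c'(t),&t\in\cC,\\
2B,&t\in\prod_l\Theta_l\setminus G,\\
-3B,&t=\bot^n,\\
-10B^2,&\text{otherwise}.
\end{cases}
\]
Let $\Phi(t,\theta)=\phi_0(t)+\sum_l\phi_l(t_l,\theta_l)$ and $p(t|\theta)\propto e^{W\Phi(t,\theta)}$, where $W=3n\log(2B+1)$. Since $\psi_l$ vanishes where the label changes, each $\phi_l(u,\cdot)$ is $6B^4$-Lipschitz. The model is thus regular with $\Lambda=12WB^4$, and it has the form (\ref{form}) with $a_l=W\phi_l$.

Call the outcomes in $\prod_l\Theta_l\setminus G$ \emph{echoes}. At every $\theta$, outcomes in $\cC$ have $|\Phi|\le B$, echoes have $\Phi\le2B$, and the outcomes in the last case of $\phi_0$ have $\Phi\le-4B^2$. There are three cases.
\begin{itemize}
\item Some $\delta_l<B^{-3}$. Then $\Phi(\bot^n,\theta)\ge3B$. Retain only the outcome $\bot^n$.
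\item All $\psi_l=1$ and $v\notin G$. The echo $v$ has $\Phi=2B$, and all other echoes have $\Phi\le-2B$. Retain $v$ and $\bot^n$.
\item All $\psi_l=1$ and $v\in G$. All echoes have $\Phi\le-2B$, and $\Phi(t,\theta)=c''(v)-c(t,v)$ on $\cC$. Retain $t(v)$ and $\bot^n$.
\end{itemize}
In each case every discarded outcome has $\Phi$ at least $1$ below the maximum. Their total probability is at most $(2B+1)^ne^{-W}\le B^{-2n}$. The retained outcomes and their values of $\Phi$ are determined by $\theta$ and the answer, which proves (ii). At a central point $\Phi(\bot^n,\theta)=-3B$, so $\bot^n$ can be discarded as well. This proves (i). \hfill$\Box$

\bigskip
\noindent{\bf Proof for Theorem \ref{thm-curse}.}
We use the game with lines.

\medskip
\emph{The game is spread.} Fix $j\ne i$. The polynomial $j-i$ has fewer than $k$ zeros. Consider
\[
\Sigma=\{u+(j-i)\tilde u:\ u\in Y_d\}\subset Y_{d+k}.
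\]
At a point $\alpha\in Z$, the element indexed by $u$ takes the value $u(\alpha)+(j-i)(\alpha)u(\alpha)^2$. At $d-k$ or more of these points the quadratic term is present, which leaves only $(m+1)/2\le2m/3$ possible values. An element of $Y_{d+k}$ is determined by its values on $Z$ and at $k$ further points. Hence
\[
|\Sigma|\le m^{d+k}(2/3)^{d-k}.
\]
One of the lines (\ref{lines}) with representative $e$ passes through $(j,y)$ exactly when $(j-i)b_e\in y/\lambda-e-\Sigma$. The left side is uniform on a subspace with at least $m^{m-k}$ elements. Summing over the $m^{m-d}$ representatives bounds the probability in (a), for every $\lambda$, by
\[
\beta_1=m^{2k}(2/3)^{d-k}.
\]

For (b), take $\P_i$ to be the actual law and write $y^*=\lambda(e^*+u^*)$. Given $\lambda$, the value $f^*(i)=y^*$ is uniform. Given $\lambda$ and $y^*$, the slope $\lambda(b_{e^*}+\tilde u^*)$ is uniform. Thus $f^*$ is uniform on $\cF$ and independent of $\lambda$. Given $(\lambda,f^*)$, the $b_e$ with $e\ne e^*$ are still uniform, so their lines contribute at most $\beta_1$.

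A line with representative $e^*$ passes through $(j,y)$, where $y\ne f^*(j)$, only if $y-f^*(j)=\lambda g$ for some nonzero $g\in Y_{d+k}$. For each $g$, this prescribes at least $m-d-k$ values of $\lambda$. Given $f^*$, the probability is therefore at most
\[
\beta_2=m^{d+k}(m-1)^{-(m-d-k)}.
\]
For large $m$ we have $(2/3)^{d-k}\le e^{-m/11}$ and $e^{m/100}/m\le K=m^k\le e^{m/100}$. The game is thus $(0,\beta)$-spread with $\beta=\beta_1+\beta_2\le e^{-m/15}$.

\medskip
\emph{The model.} Let $n=k+m$. The first $k$ parameters have labels $x_l\in\{0,\dots,m-1\}$, which define $j(\alpha)=\sum_lx_l\alpha^{l-1}$. The other parameters are indexed by $\alpha\in\F_m$, with labels
\[
(z_\alpha,y(\alpha))\in\{1,\dots,m^5\}\times\F_m.
\]
A label $v=(x,z,y)$ thus determines a point $(j,y)$. Let $H$ be the $m\times k$ integer matrix with entries $H_{\alpha l}\in\{0,\dots,m-1\}$ congruent to $\alpha^{l-1}$, so that $(Hx)_\alpha\equiv j(\alpha)$ modulo $m$.

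An outcome in $\cT$ encodes a line $f$ and an integer vector $o\in[-m^5,m^5]^m$. The statistic of the parameter indexed by $\alpha$ is $(o_\alpha,f_0(\alpha),f_1(\alpha))$. The statistic of the $l$-th parameter, for $l\le k$, is $(H^{\top}o)_l$. Define
\[
c\big((o,f),v\big)=\|z-Hx-o\|_2^2+\#\big\{\alpha:\ y(\alpha)\not\equiv f_0(\alpha)+(z_\alpha-o_\alpha)f_1(\alpha)\big\}.
\]
The square expands as
\[
\|z-Hx\|_2^2+\|o\|_2^2-2\sum_\alpha o_\alpha z_\alpha+2\sum_l(H^\top o)_lx_l,
\]
so $c$ has the form (\ref{cost}), and we can take $B=m^{12}$. The cost is a nonnegative integer. It vanishes exactly when $o=z-Hx$ and $f(j)=y$.

Let $\cC$ contain all outcomes whose line belongs to some bundle, and let $G$ contain all labels whose point is visible. Lemma~\ref{lem-embed} gives a random PaSS model with $q,\Lambda\le n^{O(1)}$. Its realizations form our family. The answer at any label can be computed from one query of the game.

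\medskip
\emph{The data identify the label.} Under the uniform prior, the point of $\theta$ is distributed as $(i^*,y^*)$. Since $K\beta\to0$, the two lemmas show that with probability $1-o(1)$ the label $v$ of $\theta$ lies in $G$ and $T=t(v)$, which encodes $(z-Hx,f^*)$. A curve returned at a visible point passes through no other visible point. Hence $t(v)$ determines $(j,y)$, and then $z=o+Hx$. So there is a function $\Psi$, depending on the model, with $\Psi(T)=x_1$ with probability $1-o(1)$.

\medskip
\emph{No algorithm finds it.} Given $(x,y)$ and the bundles, $z-Hx$ is within total variation distance $m\cdot km^2/m^5\le1/m$ of a uniform element of $\{1,\dots,m^5\}^m$. A player who holds $f^*$ can therefore imitate the observed data up to distance $o(1)$, by drawing $o$ uniformly from that set. By Lemma~\ref{lem-embed}(ii), the player can imitate $N\le e^{n/200}$ simulations with $N$ queries, up to distance $NB^{-2n}=o(1)$.

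Since $n=(1+o(1))m$, we have $N(2/K+\beta)=o(1)$. Let $\hat x_1$ be the label of $\hat\theta_1$. Lemma~\ref{lem-game} gives $\P(\hat x_1=x_1)\le1/m+o(1)$. Averaged over the random model, the distance between the laws of $(\theta_1,T)$ and $(\hat\theta_1,T)$ is therefore at least
\[
\P(x_1=\Psi(T))-\P(\hat x_1=\Psi(T))=1-o(1).
\]
Some member of the family attains at least this average. \hfill$\Box$

\bigskip
\noindent{\bf Proof for Theorem \ref{thm-sharp}.}
We use the game with tables. Implied multiplicative constants may depend on $r$.

\medskip
\emph{The game is spread.} Fix $j\ne i$. These polynomials agree at no more than $r-1$ of the points $1,\dots,d$. The value at $j$ of a selection depends only on the options chosen for those tables, and there are at most $s^{r-1}$ such choices. A sum containing an independent uniform entry takes any prescribed value with probability at most $m^{-r-1}$. So (a) holds with
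\[
\beta=s^{r-1}m^{-r-1},\qquad K\beta=O(m^{-1/r}).
\]

Let $\hat\mu$ be the empirical distribution of the values at $i$ of the $s^d$ selections. Its expectation is $\mu$. Define $\P_i$ by drawing $y^*$ from $\hat\mu$ instead of $\mu$. Under $\P_i$, the selection that gives $f^*$ is uniform and independent of all entries and options. Hence $f^*$ is uniform on $\cF$. Given $f^*$ and its selection, the unused options remain independent and uniform. A choice whose value at $j$ differs from $f^*(j)$ must involve an unused option. The inequality in (b) therefore holds with the same $\beta$.

We may take $\eta=\E\|\hat\mu-\mu\|_{TV}$. Two independent uniform selections coincide with probability $s^{-d}$. They share some but not all options with probability at most $d/s$, and then their values at $i$ agree with probability at most $m^{-r-1}$. Selections that share no option have independent values at $i$. Consequently
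\[
\sum_y\operatorname{Var}\hat\mu(y)\le s^{-d}+\frac ds\,m^{-r-1}.
\]
Since $|Y|=(dm)^{r+1}$ and $s^d\ge m^{r+2}$, the Cauchy--Schwarz inequality gives $\eta^2=O(m^{-1/r})$.

\medskip
\emph{The model.} Let $x(j,y)$ be the integer vector that lists the $dm$ indicators $\mathbf 1\{j(l)=\alpha\}$ and the $r+1$ coordinates of $y$. For each curve $f$, the vector $f(j)-y$ is linear in $x=x(j,y)$. Expanding its square gives
\[
\|f(j)-y\|_2^2=\sum_{b,b'}t_{bb'}(f)\,x_bx_{b'},
\]
with a symmetric integer matrix $t(f)$ whose entries are $O(m^2)$. Its entries that pair an indicator with a coordinate of $y$ are the negatives of the table entries, so $t(f)$ determines $f$.

Use one parameter for each pair $(b,b')$, so that $n=(dm+r+1)^2$. Its label is $v_{bb'}\in\{0,\dots,(dm)^2\}$ and its statistic is $t_{bb'}$. The cost $c(t,v)=\sum t_{bb'}v_{bb'}$ has the form (\ref{cost}), with $B=m^7$ for large $m$. Assign to the point $(j,y)$ the label $xx^\top$, which determines it. Let $G$ consist of the labels of visible points, and let $\cC$ consist of the matrices of all curves in the bundles. Lemma~\ref{lem-embed} gives a random PaSS model with $n,q,\Lambda\le m^C$ for an absolute $C$.

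Let the prior be the law of the midpoint of the cell that carries the label of $(i^*,y^*)$. It has at most $K|Y|=O(m^{2r+1})$ atoms. Since $e^{\iota(\theta,t)}\le1/\pi(\{\theta\})$, we have $\E e^\iota=O(m^{2r+1})$ for every realization of the model. Markov's inequality proves (i).

\medskip
\emph{The lower bound.} With probability $1-o(1)$, the point $(i^*,y^*)$ is visible and $T=t(f^*)$. As in the previous proof, $i^*$ is then a function of $T$ and the model. A player can imitate the data and $N\le m^{r-1}$ simulations up to distance $o(1)$, and $\eta+N(2/K+\beta)=o(1)$. By Lemma~\ref{lem-game}, the label of $\hat\theta$ belongs to a point with first coordinate $i^*$ with probability at most $1/K+o(1)$. The same comparison of probabilities as before gives (ii).

Finally, fix $\gamma<1/2$, $\eps<1/20$ and a polynomial in $nq\Lambda/\eps$. On these models, its product with $e^{\gamma I}$ is at most $m^{C'+\gamma(2r+2)}$ for large $m$, where $C'$ does not depend on $r$. For large $r$ this is less than $m^{r-1}$, so by (ii) the error cannot be at most $20\eps$. \hfill$\Box$

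\begin{thebibliography}{99}\small
\bibitem{beaumont} Beaumont MA, Zhang W, Balding DJ (2002) Approximate Bayesian computation in population genetics. \emph{Genetics} 162:2025--2035.
\bibitem{marjoram} Marjoram P, Molitor J, Plagnol V, Tavar\'e S (2003) Markov chain Monte Carlo without likelihoods. \emph{Proc Natl Acad Sci USA} 100:15324--15328.
\bibitem{chatterjee} Chatterjee S, Diaconis P (2018) The sample size required in importance sampling. \emph{Ann Appl Probab} 28:1099--1135.
\bibitem{kousathanas} Kousathanas A, Leuenberger C, Helfer J, Quinodoz M, Foll M, Wegmann D (2015) Likelihood-free inference in high-dimensional models. arXiv:1507.08612.
\bibitem{clarte} Clart\'e G, Robert CP, Ryder RJ, Stoehr J (2021) Componentwise approximate Bayesian computation via Gibbs-like steps. \emph{Biometrika} 108:591--607.
\bibitem{rodrigues} Rodrigues GS, Nott DJ, Sisson SA (2020) Likelihood-free approximate Gibbs sampling. \emph{Stat Comput} 30:1057--1073.
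\bibitem{stevenson} Stevenson N, B\"urkner PC, Heathcote A, Radev ST (2026) Semi-amortized Bayesian inference with reusable local posteriors. arXiv:2610.18945.
\bibitem{chewi1} Chewi S, Gerber P, Lee H, Lu C (2022) Fisher information lower bounds for sampling. arXiv:2210.02482.
\bibitem{chewi2} Chewi S, de Dios Pont J, Li J, Lu C, Narayanan S (2023) Query lower bounds for log-concave sampling. arXiv:2304.02599.
\bibitem{liu} Liu Y (2026) On the complexity of Bayesian signal processing. arXiv:2608.29840.
\bibitem{besag} Besag J (1974) Spatial interaction and the statistical analysis of lattice systems. \emph{J R Stat Soc B} 36:192--236.
\bibitem{murray} Murray I, Ghahramani Z, MacKay DJC (2006) MCMC for doubly-intractable distributions. \emph{Proc 22nd Conf on Uncertainty in Artificial Intelligence}.
\bibitem{gelman} Gelman A, Meng XL (1998) Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Stat Sci} 13:163--185.
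\bibitem{gilks} Gilks WR, Wild P (1992) Adaptive rejection sampling for Gibbs sampling. \emph{Appl Stat} 41:337--348.
\bibitem{vovk} Vovk V, Gammerman A, Shafer G (2005) \emph{Algorithmic Learning in a Random World} (Springer).
\bibitem{hesterberg} Hesterberg T (1995) Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics} 37:185--194.
\bibitem{devroye} Devroye L, Lugosi G (2001) \emph{Combinatorial Methods in Density Estimation} (Springer).
\bibitem{durkan} Durkan C, Murray I, Papamakarios G (2020) On contrastive learning for likelihood-free inference. \emph{Proc 37th Int Conf on Machine Learning}.
\bibitem{mockenhaupt} Mockenhaupt G, Tao T (2004) Restriction and Kakeya phenomena for finite fields. \emph{Duke Math J} 121:35--74.
\bibitem{saraf} Saraf S, Sudan M (2008) Improved lower bound on the size of Kakeya sets over finite fields. arXiv:0808.2499. Appendix A gives a construction due to Z.~Dvir.
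\bibitem{green} Green B, Ruzsa IZ (2017) On the arithmetic Kakeya conjecture of Katz and Tao. arXiv:1712.02108.
\bibitem{nisan} Nisan N, Wigderson A (1994) Hardness vs randomness. \emph{J Comput Syst Sci} 49:149--167.
\end{thebibliography}

\end{document}
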